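# Network topology and the truncation of neuronal avalanches: the fully connected network is extremal

Claude

*Autonomous unpublished manuscript*

## Abstract

We study avalanches in a purely excitatory network of $N$ two-state neurones with linear activation (the SIS model, or contact process) and arbitrary connectivity. We assume that the outgoing weights of each neurone sum to at most $R$. Among undirected networks, we prove that the fully connected one has stochastically the longest avalanches and, when $R\ge1$, stochastically the largest. The comparison is exact for every $N$. Directed networks are bounded in the same way by the fully connected network of $2N-1$ neurones, and this number is optimal for the size comparison. It follows that for $R\le1$ the size distribution of every network has an exponential cut-off at or below the system size, or twice that size if the network is directed. For undirected networks with $R\le1$, Kessler's finite-size law is the asymptotic upper envelope. Finally, we show that vertex-transitive undirected networks with total weight one per neurone attain this envelope if and only if the non-trivial eigenvalues of the weight matrix satisfy $\sum\mu^2/(1-\mu)=o(\sqrt N)$.

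## Introduction

Cascades of firing in cortical tissue have sizes that follow an approximate power law, and this is widely read as a sign of criticality [2]. The power law often ends at about the number of recording sites. When size is the number of firings, this needs explaining, since one neurone can fire many times in the same avalanche.

Taylor, Hartley, Simon, Kiss and Berthouze [1] examined the problem in a fully connected excitatory network, obtained by simplifying the model of Benayoun et al. [3]. They computed the critical size distribution and found it to agree with a formula of Kessler [4]. They traced its truncation to the lead eigenvalue of a transition matrix, and located the cut-off numerically near the number of neurones. Their calculation depends on full connectivity, which reduces $2^N$ states to $N+1$. They left the effects of topology and spatial embedding open.

Here we consider three questions.

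1. Can a different wiring of the same neurones, with the same total weight per neurone, sustain larger or longer avalanches?
2. Is truncation by the system size a property of every network whose branching parameter is at most one?
3. Which networks display Kessler's law?

The fully connected case is well understood [4–6], and avalanches on other networks have been studied by approximation and simulation [7,8]. The standard rigorous bounds for arbitrary networks compare the dynamics with a branching process or a deterministic mean field system. For example, Ganesh, Massoulié and Towsley [9] bound the mean extinction time by $(1+\log N)/(1-\rho)$ when the spectral radius $\rho$ is less than one; see also [10]. Such comparisons do not detect the cut-off at the critical point. One can also compare with the complete graph at the same weight per link [11], but this multiplies the branching parameter of a network of degree $d$ by $(N-1)/d$.

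Two earlier results are close in spirit to ours. Clancy [12] showed, in a large-population limit, that certain heterogeneities shorten the persistence of a supercritical SIS infection. Nachmias and Peres [13] showed that percolation on any $d$-regular graph at $p\le1/(d-1)$ has clusters of at most the Erdős–Rényi order. We are not aware of an earlier exact comparison with the stochastic fully connected model at equal branching parameter.

Theorems 1, 2 and 3 address the three questions in turn. We track the weight of the links from active to quiescent neurones, as in pair approximations [14], and add a correction to a test function, as in averaging theory [15]. The new point is that this weight satisfies two closed inequalities, both of which are equalities for the fully connected network. The corrected test function can therefore be made an exact supersolution.

## The stochastic model

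There are $N\ge2$ neurones, each active or quiescent. The weight from $i$ to $j$ is $w_{ij}\ge0$, with $w_{ii}=0$. The network is *undirected* if $w_{ij}=w_{ji}$. When the active set is $A$, each active neurone becomes quiescent at rate $1$, and a quiescent neurone $j$ fires at rate $h_j=\sum_{i\in A}w_{ij}$. The generator is
$$\mathcal Lf(A)=\sum_{j\notin A}h_j\,[f(A\cup j)-f(A)]+\sum_{i\in A}[f(A\setminus i)-f(A)].$$
Our standing assumption is a bound $R>0$ on the branching parameter:
$$\sum_jw_{ij}\le R\qquad\text{for every }i.\tag{1}$$

### Duration and size of an avalanche

Let $A_t$ be the active set at time $t$. The duration $T$ is the time at which it becomes empty. The size $S$ is the number of firings, including the initially active neurones. Equivalently, $S$ is the number of de-activations, so $\mathbb ES=\int_0^\infty\mathbb E|A_t|\,dt$.

### The fully connected network

Let $K_n(R)$ be the network of $n$ neurones in which every weight equals $w=R/(n-1)$. Its number of active neurones $Y_t$ decreases from $k$ at rate $k$ and increases at rate
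$$b_k=kr_k,\qquad r_k=w(n-k).$$
We write $T^*$ and $S^*$ for its duration and size. The network of [1] with parameter $R_0$ is $K_N(R_0(N-1)/N)$.

Throughout, we set
$$n=N\ \text{ for an undirected network},\qquad n=2N-1\ \text{ otherwise}.$$
The letter $C$ denotes absolute constants.

## Comparison with the fully connected network

**Theorem 1.** *Assume (1). Start the network from any one neurone, or from a uniformly random set of prescribed positive size. Start $K_n(R)$ from the same number of active neurones.*

*(a) For every $t\ge0$ and every non-decreasing concave $\phi$,*
$$\mathbb E\phi(|A_t|)\le\mathbb E\phi(Y_t).$$
*In particular, $\mathbb P(T>t)\le\mathbb P(T^*>t)$ and $\mathbb ES\le\mathbb ES^*$.*

*(b) If $R\ge1$, then $\mathbb P(S>s)\le\mathbb P(S^*>s)$ for every $s$. If $R<1$, then $\mathbb E\phi(S)\le\mathbb E\phi(S^*)$ for every non-decreasing concave $\phi$.*

*(c) If the network is undirected, $N\ge4$, and it is not $K_N(R)$, then (a) is strict for $t>0$ and non-constant $\phi$. For directed networks with $N\ge3$, the number $2N-1$ cannot be lowered in (b).*

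### The activation deficit

For a set $A$, write
$$k=|A|,\qquad M=n-k,\qquad b=b(A)=\sum_{j\notin A}h_j,\qquad\delta=\delta(A)=b_k-b(A).$$
The deficit $\delta$ can be negative, for instance when activity is confined to one side of a bipartite network. Thus the firing rates of the two networks cannot be compared state by state.

**Lemma 1.** *We have $\delta=0$ for $k\in\{0,n\}$ and $\delta\ge0$ for $k\in\{1,n-1\}$. The mean of $\delta$ over all sets of a given size is non-negative. For $1\le k\le n-1$,*
$$\sum_{i\in A}\delta(A\setminus i)\ge(k-2)\,\delta(A),\tag{2}$$
$$\sum_{j\notin A}h_j\,\delta(A\cup j)\ge\Big(1-\frac2M\Big)b\,\delta(A).\tag{3}$$

*Proof.* The cases $k=0,n$ are immediate. Note that $b_1=b_{n-1}=R$. By (1), $b\le R$ when $k=1$, and also when $k=n-1$ in an undirected network. In the directed case, $k=n-1$ forces $k=N=2$ and $b=0$. The mean of $b$ over sets of size $k$ is at most $Rk(N-k)/(N-1)\le b_k$.

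Let $I=\sum_{i,l\in A}w_{il}$, so that $I\le Rk-b$. Then
$$\sum_{i\in A}b(A\setminus i)=(k-1)b+I\le(k-2)b+Rk.$$
Subtracting this from the identity $kb_{k-1}=(k-2)b_k+Rk$ gives (2).

For (3) we may suppose $k<N$, since otherwise both sides vanish. We have $b(A\cup j)=b-h_j+\sum_{l\notin A}w_{jl}$. In an undirected network the last sum is at most $R-h_j$, and Cauchy–Schwarz gives $\sum_{j\notin A}h_j^2\ge b^2/M$. In a directed network the last sum is at most $R$, and
$$\sum_{j\notin A}h_j^2\ge\frac{b^2}{N-k}\ge\frac{2b^2}M.$$
In both cases,
$$\sum_{j\notin A}h_j\,b(A\cup j)\le b\Big(b+R-\frac{2b}M\Big).$$
Since $b_{k+1}=b_k+R-2b_k/M$, this gives (3). ∎

Let $G(k)\ge0$ vanish outside $2\le k\le n-2$, and put
$$\Gamma(k)=G(k)-(1-2/M)G(k+1).$$
For $1\le k\le n-1$, Lemma 1 yields
$$\mathcal L(G\delta)\ge\delta\,\big[-b\,\Gamma(k)+(k-2)G(k-1)-kG(k)\big].\tag{4}$$
The right side is non-negative for $k\in\{1,n-1\}$, and $\mathcal L(G\delta)=0$ for $k\in\{0,n\}$. If $G$ is non-increasing on $\{2,\dots,n-2\}$, then $\Gamma\ge0$ on that range.

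### Activity and duration

We need a standard monotonicity property.

**Lemma 2.** *Let $\mathcal B$ generate a birth–death chain on a finite integer interval, and let $\partial_tu=\mathcal Bu+Vu+g_t$. Suppose that $V$ is non-increasing, and that $u_0$ and every $g_t$ are non-negative and non-increasing. Then $u_t$ is non-negative and non-increasing.*

*Proof.* If $X$ is the chain, the Feynman–Kac formula gives
$$u_t(k)=\mathbb E_k\Big[e^{\int_0^tV(X_v)dv}u_0(X_t)+\int_0^te^{\int_0^sV(X_v)dv}g_{t-s}(X_s)\,ds\Big].$$
Run two copies independently until they meet, and together afterwards. They remain ordered, which proves the claim. ∎

*Proof of Theorem 1(a).* Put $F_t(k)=\mathbb E_k\phi(Y_t)$ and $d_t(k)=F_t(k+1)-F_t(k)$. Taking differences in the backward equation gives, for $0\le k\le n-1$,
$$\partial_td(k)=b_{k+1}[d(k+1)-d(k)]+k[d(k-1)-d(k)]+(R-1-2wk)\,d(k).\tag{5}$$
By Lemma 2, $d_t$ is non-negative and non-increasing.

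Define $G_t$ on $2\le k\le n-2$ by $G_0=0$ and
$$\begin{aligned}\partial_tG(k)={}&wk(M-2)[G(k+1)-G(k)]+(k-2)[G(k-1)-G(k)]\\&-(2wk+2)G(k)+d_t(k).\end{aligned}\tag{6}$$
Set $G_t=0$ elsewhere. The upward rate vanishes at $k=n-2$ and the downward rate vanishes at $k=2$. Lemma 2 therefore shows that $G_t$ is non-negative and non-increasing on this range. Equation (6) can be rewritten as
$$\partial_tG=-b_k\Gamma(k)+(k-2)G(k-1)-kG(k)+d_t(k).$$

Now consider
$$\Psi_t(A)=F_t(k)-G_t(k)\,\delta(A).$$
Because $b=b_k-\delta$, we have $\mathcal LF_t=\partial_tF_t-\delta\,d_t(k)$. For $2\le k\le n-2$, inequality (4) becomes
$$\mathcal L(G_t\delta)\ge\delta\,(\partial_tG_t-d_t)+\delta^2\,\Gamma_t.$$
The terms linear in $\delta$ cancel, leaving
$$\partial_t\Psi_t-\mathcal L\Psi_t\ge\delta^2\,\Gamma_t(k)\ge0.\tag{7}$$
For $k\in\{1,n-1\}$ the left side of (7) equals $\delta\,d_t+\mathcal L(G_t\delta)\ge0$. For $k\in\{0,n\}$ it vanishes.

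Thus $s\mapsto\mathbb E\Psi_{t-s}(A_s)$ is non-increasing. With $k_0=|A_0|$, we obtain
$$\mathbb E\phi(|A_t|)\le F_t(k_0)-G_t(k_0)\,\mathbb E\delta(A_0)\le F_t(k_0).$$
The statements about $T$ and $S$ follow from the choices $\phi(k)=\min(k,1)$ and $\phi(k)=k$. ∎

### Avalanche size

For the size, we replace time by the number $s$ of de-activations so far.

*Proof of Theorem 1(b).* Let $\phi$ be non-decreasing, and concave if $R<1$. By monotone convergence, we may assume that $\phi$ is constant from some $s_1$ onwards. Put
$$F_s(k)=\mathbb E_k\phi(s+S^*),\qquad d_s(k)=F_s(k+1)-F_s(k).$$
Then $d_s=0$ for $s\ge s_1$. All the inductions below run downwards in $s$ and, for fixed $s$, downwards in $k$. Terms multiplied by $r_n=0$ are omitted.

*Step 1: $d_s$ is non-negative and non-increasing.* Conditioning on the first jump gives
$$r_kd_s(k)=F_s(k)-F_{s+1}(k-1),\qquad1\le k\le n.\tag{8}$$
Taking differences in (8), and using (8) at $k=1$, we find
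$$(1+r_k)d_s(k)=r_{k+1}d_s(k+1)+d_{s+1}(k-1),\qquad1\le k\le n-1,\tag{9}$$
$$d_s(0)=R\,d_s(1)+\phi(s+1)-\phi(s).\tag{10}$$
Induction gives $d_s\ge0$.

The differences $c_s(k)=d_s(k)-d_s(k+1)$ satisfy
$$(1+r_k)c_s(k)=r_{k+2}c_s(k+1)+c_{s+1}(k-1),\qquad1\le k\le n-2.$$
Suppose $c_{s+1}\ge0$. Then $c_s(k)\ge0$ for $k\ge1$, and (9) at $k=1$ gives
$$(1+w)\,d_s(1)\le d_{s+1}(0).\tag{11}$$
It remains to check $c_s(0)=(R-1)d_s(1)+\phi(s+1)-\phi(s)$. This is non-negative if $R\ge1$. If $R<1$, use in turn (11), then (10) together with $c_{s+1}(0)\ge0$, and then concavity:
$$(1-R)d_s(1)\le(1-R)d_{s+1}(0)\le\phi(s+2)-\phi(s+1)\le\phi(s+1)-\phi(s).$$
So $c_s\ge0$ in both cases.

*Step 2: the correction.* Set $G_s(k)=0$ if $s\ge s_1$ or $k\notin\{2,\dots,n-2\}$. Otherwise define it by
$$(1+r_k)G_s(k)=r_{k+2}G_s(k+1)+H_s(k),\tag{12}$$
where
$$H_s(k)=\Big(1-\frac2k\Big)G_{s+1}(k-1)+\frac2k\cdot\frac{d_s(k)}2.$$
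Clearly $G_s\ge0$. We claim that
$$2G_{s+1}(k)\le d_s(k+1),\qquad s\ge0,\quad2\le k\le n-2.\tag{13}$$
The induction hypothesis gives $2H_{s+1}(k)\le d_{s+1}(k)$. By (12) and (9),
$$2(1+r_k)G_{s+1}(k)\le r_{k+2}d_s(k+2)+d_{s+1}(k)=(1+r_{k+1})d_s(k+1).$$
Since $r_{k+1}\le r_k$, this proves (13).

Next suppose that $G_{s+1}$ is non-increasing on $\{2,\dots,n-2\}$. For $k\ge3$, $H_s(k)$ is a convex combination of two non-increasing terms. By (13) the larger term is $d_s(k)/2$, and its weight $2/k$ decreases with $k$. Also $H_s(2)=d_s(2)/2\ge H_s(3)$. Hence $H_s$ is non-increasing.

The differences $\Delta_s(k)=G_s(k)-G_s(k+1)$ satisfy
$$(1+r_k)\Delta_s(k)=r_{k+3}\Delta_s(k+1)+H_s(k)-H_s(k+1),\qquad2\le k\le n-3.$$
They are therefore non-negative. Thus every $G_s$ is non-increasing on its range, and $\Gamma_s\ge0$ there.

*Step 3: the supersolution.* Let $\mathcal L$ now act on the pair $(s,A)$, with $s$ increasing by one at each de-activation. Put $\Psi(s,A)=F_s(k)-G_s(k)\delta(A)$. Equation (8) gives $\mathcal LF=-\delta\,d_s(k)$.

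Inequality (4) holds with $G_{s+1}(k-1)$ in place of $G(k-1)$. For $2\le k\le n-2$, multiplying (12) by $k$ gives
$$-b_k\Gamma_s(k)+(k-2)G_{s+1}(k-1)-kG_s(k)=-d_s(k).$$
Hence $\mathcal L\Psi\le-\delta^2\Gamma_s\le0$. For the remaining values of $k$, $\mathcal L\Psi\le0$ exactly as in part (a).

So $\Psi$ is a bounded supermartingale along the avalanche, and it equals $\phi(S)$ at extinction. Therefore
$$\mathbb E\phi(S)\le\mathbb E\Psi(0,A_0)\le F_0(k_0)=\mathbb E\phi(S^*).\qquad∎$$

### Cases of equality

*Proof of Theorem 1(c).* If $\phi$ is non-constant, then $d_0(0)>0$ in (5). The Feynman–Kac formula shows that $d_u$ and $G_u$ are strictly positive on their ranges for $u>0$.

Equality in (a) forces $\partial_u\Psi_u=\mathcal L\Psi_u$ at every reachable state for $0<u<t$. At a singleton $A=\{i\}$ this reads
$$\delta\,d_u(1)+G_u(2)\sum_jh_j\,\delta(A\cup j)=0.$$
Both terms are non-negative. Hence $\delta=0$, and equality holds in the Cauchy–Schwarz step of (3). It follows that $w_{ij}=w$ for all $j\ne i$. Every singleton is then reachable, so the network is $K_N(R)$.

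For the directed case, let the initial neurone receive no input and send weight $R/(N-1)$ to each of the others. Let each of the others distribute total weight $R$ among the remaining non-initial neurones. After the first new firing, the activation rate is $b=2R-R/(N-1)$, and
$$\mathbb P(S\le2)=\frac1{1+R}+\frac{R}{(1+R)^2}\cdot\frac2{2+b}.$$
For $K_m(R)$ the same formula holds with $b=2R-2R/(m-1)$. If $m<2N-1$, our network therefore has larger values of both $\mathbb P(S>2)$ and $\mathbb E\min(S,3)$. ∎

## Truncation at the system size

Kessler's density for $x=S/N$ is proportional to $e^{x/2}\sinh^{-3/2}x$. The corresponding tail function is
$$\mathcal K(x)=\sqrt{\frac2\pi}\,\frac1{\sqrt{e^{2x}-1}},\qquad\text{with}\quad\int_0^\infty\mathcal K(x)\,dx=\sqrt{\frac\pi2}.$$

**Theorem 2.** *Consider networks satisfying (1) with $R=1$.*

*(a) For every such network, every initial neurone and every integer $s\ge1$,*
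$$\mathbb P(S>s)\le\frac{2\,e^{-s/n}}{\sqrt{\min(s,n)}},\qquad\mathbb ES\le2+\sqrt{\frac{\pi n}2}.$$

*(b) For each $x>0$, the maximum of $\sqrt N\,\mathbb P(S>xN)$ over undirected networks and initial neurones tends to $\mathcal K(x)$ as $N\to\infty$.*

*(c) The maximum of $\mathbb ET$ over undirected networks and all initial sets is asymptotic to $(\pi/2)^{3/2}\sqrt N$.*

*Proof.* The process is monotone in its initial set [16]. By Theorem 1, it therefore suffices to treat $K_n(1)$, for which $r_k=1-(k-1)/(n-1)$. The asymptotics of this chain go back to [4–6]. We derive the forms needed here.

(a) Apply (10) and (11) at index $0$, with $\phi$ the indicator of $(s,\infty)$. Here $d_0(1)=d_0(0)=\mathbb P(S^*>s)$ and $d_1(0)=\mathbb P(S^*>s-1)$. Hence
$$\mathbb P(S^*>s)\le(1-1/n)\,\mathbb P(S^*>s-1).$$
The jump chain moves upwards with probability at most $1/2$. Comparison with simple random walk gives
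$$\mathbb P(S^*>s_0)\le4^{-s_0}\binom{2s_0}{s_0}\le(\pi s_0)^{-1/2}.$$
Take $s_0=\min(s,n)$ and use $e/\sqrt\pi<2$ to obtain the tail bound.

The mean number $m_k$ of de-activations needed to pass from $k$ to $k-1$ satisfies $m_k=1+r_km_{k+1}$. So
$$\mathbb ES^*=\sum_{j=0}^{n-1}r_1\cdots r_j.$$
Each term is at most $e^{-j(j-1)/2n}$, which gives the bound on the mean. Dominated convergence also gives $\mathbb ES^*\sim\sqrt{\pi n/2}$.

(b) Start the jump chain at $\lfloor y\sqrt N\rfloor$, and rescale space by $\sqrt N$ and the number of steps by $2N$. By the standard diffusion approximation [5,15], it converges to the solution of $dZ=-Z\,dx+\sqrt2\,dB$. This process crosses zero immediately on reaching it, so the hitting times also converge. Writing $Z_x=e^{-x}(y+\tilde B_{e^{2x}-1})$ for a Brownian motion $\tilde B$, we obtain
$$\mathbb P_{\lfloor y\sqrt N\rfloor}(S^*>xN)\longrightarrow\operatorname{erf}\Big(\frac y{\sqrt{2(e^{2x}-1)}}\Big).$$
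By Step 1 above, $\mathbb P_k(S^*>xN)$ is concave in $k$, and it vanishes at $k=0$. Letting $y\downarrow0$ shows that $f_N^*(x)=\sqrt N\,\mathbb P_1(S^*>xN)$ satisfies $\liminf f_N^*\ge\mathcal K$.

Moreover, $\int f_N^*=\mathbb ES^*/\sqrt N\to\int\mathcal K$. Hence $f_N^*\to\mathcal K$ in $L^1$. Since $f_N^*$ is monotone and $\mathcal K$ is continuous, the convergence is also pointwise.

(c) From full activity,
$$\mathbb ET^*=\sum_{j=1}^N\frac1j\sum_{k=1}^jr_k\cdots r_{j-1}.$$
The $j$th term is at most $\min(1,CN/j^2)$. For $j\sim y\sqrt N$ it tends to $\int_0^1e^{-y^2(1-u^2)/2}\,du$. Integrating over $y>0$ gives $(\pi/2)^{3/2}$. ∎

The exponential rate in (a) is attained. In $K_n(1)$, the product of $Y_t$ and $(1-1/n)^{-s}$, where $s$ counts de-activations, is a martingale. Stopping it at the $s$th de-activation or at extinction gives $\mathbb P(S^*>s)\ge(1-1/n)^s/n$. The geometric decay rate is thus exactly $1-1/n$.

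## Which networks attain Kessler's law

In this section the network is undirected, every row of $W=(w_{ij})$ sums to exactly $1$, and the avalanche starts from one neurone. We also assume that the network is *vertex-transitive*: any neurone can be mapped to any other by a permutation that preserves the weights. Let $1=\mu_1\ge\mu_2\ge\dots\ge\mu_N$ be the eigenvalues of $W$, and put
$$\Theta=\sum_{j\ge2}\frac{\mu_j^2}{1-\mu_j}\in[0,\infty].$$

**Theorem 3.** *Every such network satisfies*
$$\sqrt{\pi N/2}-C(1+\Theta)\le\mathbb ES\le\sqrt{\pi N/2}+2.$$
*For a sequence of such networks with $N\to\infty$, the following are equivalent:*

*(i) $\sqrt N\,\mathbb P(S>xN)\to\mathcal K(x)$ for every $x>0$;*

*(ii) $\mathbb ES\sim\sqrt{\pi N/2}$;*

*(iii) $\Theta=o(\sqrt N)$.*

Put $f_N(x)=\sqrt N\,\mathbb P(S>xN)$. Theorem 1 gives $f_N\le f_N^*$, and we have seen that $f_N^*\to\mathcal K$ in $L^1$. Thus (i) implies (ii) by Fatou's lemma. Conversely, (ii) gives $f_N\to\mathcal K$ in $L^1$, and hence (i) by monotonicity. It remains to prove the lower bound on $\mathbb ES$, which shows that (iii) implies (ii), and to prove that (ii) implies (iii).

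### Dispersion of the input

Let $a$ be the indicator vector of $A$, so that $h=Wa$. Write
$$I=a\cdot h=k-b,\qquad D=\sum_j\Big(h_j-\frac kN\Big)^2=\sum_jh_j^2-\frac{k^2}N.$$
Direct calculation gives
$$\mathcal Lk=-I,\qquad\mathcal Lk^2=2k-I-2kI,\qquad\mathcal LI=2\sum_{j\notin A}h_j^2-2I.$$

For $\theta\ge0$ and a function $X$ vanishing at the empty set, put $[X]_\theta=\mathbb E\int_0^\infty e^{-2\theta t}X(A_t)\,dt$. Dynkin's formula states that $[(2\theta-\mathcal L)X]_\theta=X(A_0)$. It yields
$$\begin{gathered}{}[I]_\theta=1-2\theta[k]_\theta,\qquad(1+\theta)[I]_\theta=\Big[\sum_{j\notin A}h_j^2\Big]_\theta,\\1+[2k-I]_\theta=2\theta[k^2]_\theta+2[kI]_\theta.\end{gathered}\tag{14}$$
In particular, $[I]_0=1$ and $[kI]_0=[k]_0=\mathbb ES$.

**Lemma 3.** *Let $q_\theta=N^{-1}\sum_{j\ge2}\mu_j^2/(1-\mu_j+\theta)$, assumed finite. Then*
$$\theta q_\theta[k^2]_\theta\le[D]_\theta\le q_\theta\big(\theta[k^2]_\theta+2[kI]_\theta\big).$$

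*Proof.* Let $Q$ act as $W^2(1-W+\theta)^{-1}$ on vectors with zero sum, and as zero on constants. It is positive semi-definite. By transitivity its diagonal entries all equal $q_\theta$, so $|Q_{ij}|\le q_\theta$.

Since $Qa\cdot(1-W+\theta)a=D$, we have
$$(2\theta-\mathcal L)(a\cdot Qa)=2D+2\sum_{i\in A}h_i(Qa)_i-q_\theta(2k-I).$$
The sum has modulus at most $q_\theta kI$, and initially $a\cdot Qa=q_\theta$. Dynkin's formula and the last identity in (14) give both bounds. ∎

### Sufficiency of the spectral condition

We may assume $\Theta<\infty$. Let $\psi(y)=\int_0^\infty e^{-uy-u^2/2}\,du$. This function is decreasing, with $\psi(0)=\sqrt{\pi/2}$ and $\psi'=y\psi-1$. Its derivatives satisfy $|\psi^{(m)}(y)|\le C(1+y)^{-m-1}$ for $m\le3$ and $y\ge0$.

Put $y=k/\sqrt N$, $g(k)=\sqrt N\psi(y)$ and $f(k)=\int_0^kg$. Then $g'=kg/N-1$. Taylor's formula and the inequality $f(k+1)-f(k)\le g(k)$ give
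$$\mathcal Lf\ge-k+g\,(k^2/N-I)-Ck/N.$$
Because $g$ is decreasing,
$$\begin{aligned}\mathcal L(gI)&=I\,\mathcal Lg+2g(k+1)\sum_{j\notin A}h_j^2-2g(k-1)I\\&\le I\,\mathcal Lg+2g\,(k^2/N+D-I).\end{aligned}$$

The derivative bounds give $\mathcal Lg\le C+CI/(1+y)^2$. By Cauchy–Schwarz, $I\le y^2+\sqrt{kD}$, and so $I^2\le2Iy^2+kD$. It follows that $I\,\mathcal Lg\le C(I+\sqrt N D)$. Altogether,
$$\mathcal L\big(f-\tfrac12gI\big)\ge-k-C\big(k/N+I+\sqrt N D\big).$$

We integrate this along the avalanche. Initially $I=0$ and $f(1)\ge\sqrt{\pi N/2}-1$. Lemma 3 gives $[D]_0\le2\Theta\,\mathbb ES/N$, and Theorem 2 gives $\mathbb ES\le C\sqrt N$. Hence
$$\sqrt{\pi N/2}\le\mathbb ES+C(1+\Theta),$$
as required.

### Necessity of the spectral condition

Assume (ii). Take $\theta=\lambda/\sqrt N$ with $\lambda>0$ fixed, drop the subscript $\theta$, and use a star for quantities in $K_N(1)$. Theorem 1(a) and (14) give
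$$0\le[k]^*-[k]\le\mathbb ES^*-\mathbb ES=o(\sqrt N),\qquad[I]=[I]^*+o(1).\tag{15}$$
In $K_N(1)$ we have $I\le k^2/N$. Comparison with a critical binary branching process gives $\mathbb EY_t^2\le1+2t$ and $\mathbb EY_t^3\le C(1+t)^2$. Therefore
$$[I]^*\le[k^2]^*/N\le\frac1{2\lambda^2}+o(1).\tag{16}$$

*Step 1: the input to active neurones is negligible.* Let $\sigma=\sum_jw_{ij}^2$, which does not depend on $i$. Since all weights are at most $1$,
$$\sum_{j\notin A}h_j^2\ge\sigma k-I.$$
So (14) gives $\sigma[k]\le(2+\theta)[I]$. For $\lambda\ge2$ and large $N$, (14)–(16) also give $[k]\ge\sqrt N/(4\lambda)$. Thus $\limsup\sigma\sqrt N\le4/\lambda$. As $\lambda$ is arbitrary, $\sigma\sqrt N\to0$.

Using $h_i\le\sqrt{k\sigma}$ and Cauchy–Schwarz, we conclude that
$$\Big[\sum_{i\in A}h_i^2\Big]_0\le\sqrt{\sigma\,[I]_0\,[kI]_0}=\sqrt{\sigma\,\mathbb ES}\longrightarrow0.$$

*Step 2: the dispersion vanishes.* Now fix $\lambda=1/4$. By Step 1 and (14)–(16),
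$$[D]=[I]-\frac{[k^2]}N+o(1)\le\frac{[k^2]^*-[k^2]}N+o(1).\tag{17}$$
Let $m=B\sqrt N$, and set $\chi(k)=k^2$ for $k\le m$ and $\chi(k)=2mk-m^2$ otherwise. Then $k^2-k^3/m\le\chi\le k^2$, and $2mk-\chi(k)$ is non-decreasing and concave. Theorem 1(a) gives
$$[k^2]\ge[\chi]\ge[\chi]^*-2m\big([k]^*-[k]\big)\ge[k^2]^*-CN/B-o(N).$$
Since $B$ is arbitrary, $[k^2]\ge[k^2]^*-o(N)$. By (17), $[D]\to0$.

*Step 3: conclusion.* We have
$$\frac{[k^2]^*}N\ge[I]^*\ge1-2\theta\,\mathbb ES^*\longrightarrow1-\tfrac12\sqrt{\pi/2}>\tfrac13.$$
Hence $[k^2]\ge N/4$ for large $N$, and Lemma 3 gives $Nq_\theta=o(\sqrt N)$.

If $1-\mu_2<\theta$, then $Nq_\theta\ge\mu_2^2/(2\theta)$, which is of order $\sqrt N$. So $1-\mu_2\ge\theta$ for large $N$, and therefore $\Theta\le2Nq_\theta=o(\sqrt N)$. This completes the proof of Theorem 3. ∎

## Discussion

The fully connected model is usually adopted because it is tractable. Theorem 1 shows that, finite-size fluctuations included, it also bounds every network satisfying (1). The truncation seen in [1] is thus the latest possible among undirected networks with branching parameter at most one.

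This has a statistical use. A test of the hypothesis $R\le1$ that rejects for large sizes of independent avalanches can be calibrated on $K_n(1)$. It then keeps its level whatever the wiring. Small avalanches, on the other hand, may reflect either weak coupling or a topology with large $\Theta$.

### Spatial structure

If each neurone in Theorem 3 has $d$ neighbours, then $\sum_j\mu_j^2\ge N/d$ and so $\Theta\ge(N/d-1)/2$. Kessler's law therefore requires $d\gg\sqrt N$. For equal weights and a spectral gap bounded away from zero, this is also sufficient.

Geometry can impose more. On a periodic lattice of fixed dimension $\nu$, join each neurone with equal weights to the others in a surrounding cube. Let $\rho$ be the ratio of the side of the lattice to that of the cube, so that $N/d\asymp\rho^\nu$. The Fourier eigenvalues satisfy $1-\mu_p\asymp\min(1,|p|^2/\rho^2)$. For large $\rho$, $\Theta$ is thus of order $\rho^2$ in one dimension, $\rho^2\log\rho$ in two, and $\rho^\nu$ in higher dimensions. At total weight one per neurone, Kessler's law holds exactly when
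$$d\gg N^{3/4}\quad(\nu=1),\qquad d\gg\sqrt N\log N\quad(\nu=2),\qquad d\gg\sqrt N\quad(\nu\ge3).$$

### Saturation and inhibition

Suppose that de-activation still occurs at rate $1$, but that a quiescent neurone fires at a rate of at most $h_j$, computed from the excitatory weights. This covers a $\tanh$ activation function, inhibitory input and refractory periods. Such a process is obtained by discarding firings in the graphical construction [16]. Its active set is contained in that of the linear network, so it also has no more de-activations. The upper bounds of Theorems 1 and 2 therefore remain valid. Models with a different form of saturation can behave differently; see the cut-off of order $N^{4/3}$ in [17].

### Driven networks

Let each quiescent neurone also fire spontaneously at rate $\varepsilon$. For undirected networks, the inequality $\mathbb E\phi(|A_t|)\le\mathbb E\phi(Y_t)$ persists, with the same input applied to $K_N(R)$.

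To see this, sum the bound on $b(A\cup j)$ in Lemma 1 without the factors $h_j$. This gives $\sum_{j\notin A}\delta(A\cup j)\ge(M-2)\delta(A)$. The input adds $\varepsilon(M-1)$ to the upward rate and $-\varepsilon$ to the potential in (5). Add $\varepsilon(M-2)$ to the upward rate and $-2\varepsilon$ to the potential in (6). Lemma 2 still applies, and the new terms cancel in (7). In particular, the fully connected network has the largest stationary mean activity.

### Limits of the comparison

Assumption (1) cannot be replaced by a bound on the spectral radius in Theorem 1. A star with weights $(N-1)^{-1/2}$ has spectral radius one, yet from its centre $\mathbb P(S>1)\to1$.

In a network of bounded degree, the transition to sustained activity generally lies above $R=1$. Theorem 1 applies there, but Theorem 2 does not, so we make no claim about the cut-off at that transition.

Two questions remain open. We do not know whether the size comparison holds in the usual stochastic order when $R<1$. Nor do we know whether the asymptotic cut-off for directed networks can exceed $N$, even though $2N-1$ is optimal in the exact comparison.
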